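# Lower Bounds on the Training Error of Weighted Votes in Matrix Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the training error theorem for AdaBoost survives when distributions are replaced by density matrices, as in the *DefiniteBoost* algorithm of Tsuda, Rätsch and Warmuth. The error of a weighted vote of constraint matrices is the weight that the initial density matrix puts on the non-positive eigenspace of the vote. Fix an edge $\gamma\in(0,1)$. For diagonal matrices, or for the uniform initial matrix, the error can be made exponentially small in the number of rounds $T$. We construct an initial matrix and an oracle with edge $\gamma$, in dimension exponential in $T$, for which every weighted vote found by any algorithm has error $\Omega(1/\log T)$. We also give an algorithm with error $O(\log\log T/\log T)$ in every dimension. A dimension-free guarantee of error $\varepsilon$ therefore costs $\exp(\tilde\Theta(1/\varepsilon))$ rounds instead of $O(\log(1/\varepsilon))$. If the oracle always returns the most violated constraint, the cost for deterministic algorithms lies between $\Omega(1/\varepsilon)$ and $O(1/\varepsilon^4)$. The rate of AdaBoost returns when the vote is replaced by the logarithm of a symmetric product.

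## 1. Introduction

The basic guarantee of boosting does not depend on the number of examples. If every weak hypothesis has edge $\gamma$, then after $T$ rounds the weighted vote of AdaBoost errs on a set of weight at most $(1-\gamma^2)^{T/2}$, whatever the initial distribution is (Freund and Schapire, 1997; Schapire and Singer, 1999). Tsuda et al. (2005) carried the algorithm over to symmetric matrices. Their DefiniteBoost starts from a density matrix $W_1$, collects violated constraints $C_t$, and forms the vote $H=\sum_t\alpha_tC_t$. For constraints of norm at most one, their Theorem 4.1 gives

$$\operatorname{tr}\exp(\log W_1-H)\le(1-\gamma^2)^{T/2}.\tag{1.1}$$

In the diagonal case, the left hand side is the exponential loss, which bounds the training error. In general, the exponential loss is $\operatorname{tr}(W_1\exp(-H))$, and the Golden-Thompson inequality says that this is the *larger* of the two quantities. So (1.1) leaves open whether the training error theorem holds for matrices.

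Later work has confirmed the analogy with the diagonal case in many ways. The same update gives regret bounds for on-line PCA (Warmuth and Kuzmin, 2008) and for learning quantum states (Aaronson et al., 2018). Ji (2022) studied a matrix AdaBoost that minimizes the partition function in (1.1). Gong et al. (2025) replaced the logarithm of the dimension in the regret bound by the relative entropy to the uniform matrix. These results give no dimension-free bound on the error under a general $W_1$. To our knowledge, the only lower bounds for this problem are inherited from the diagonal case, where order $\gamma^{-2}\log(1/\varepsilon)$ rounds are needed for error $\varepsilon$ (Freund, 1995; see also Klein and Young, 2015).

In this paper we show that the training error theorem fails for matrices, and that no choice of queries or voting weights repairs it. In high dimension, $\exp(\Omega(1/\varepsilon))$ rounds can be needed for any fixed edge, even one close to one. The bound holds when the weights are arbitrary real numbers chosen after the last round. We then give an algorithm that matches it up to a factor $\log(1/\varepsilon)$ in the exponent.

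We also identify two causes of the slowdown. The first is the freedom of the oracle: if it must return the most violated constraint, the number of rounds becomes polynomial in $1/\varepsilon$, although not logarithmic. The second is the use of a sum: a non-linear rule that agrees with the weighted vote on commuting matrices has the rate of AdaBoost. In ordinary boosting, Alon et al. (2021) showed that rules other than weighted votes can save a factor of about $1/\gamma$ for simple base classes. Here the gap is doubly exponential.

## 2. Preliminaries

This section fixes the notation and the boosting protocol, and proves two lemmas.

### 2.1 Matrix Basics

All matrices are real. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the spectral norm of a matrix. A *density matrix* is symmetric, positive semi-definite and of trace one. The orthogonal projector onto a subspace $Y$ is $P_Y$. For symmetric $H$, the projector onto the eigenvectors with eigenvalue at most zero is $\Pi_H$. We abbreviate $a\circ b=ab^\top+ba^\top$. If $a\perp b$, this matrix has norm $\|a\|\|b\|$.

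The *dyadic intervals* of $\{1,\dots,2^L\}$ are obtained by repeated halving. Level $j\in\{0,\dots,L\}$ consists of $2^j$ intervals. The intervals of levels $1,\dots,L$ are called *proper*.

Our lower bounds use the following fact: a vector that is coupled to negative directions has weight on the non-positive eigenspace.

**Lemma 2.1** *Let $H$ be symmetric and let $v$ be a unit vector with $\|Hv\|^2\le2$. Let $u_1,\dots,u_k$ be orthonormal vectors, orthogonal to $v$, such that $(H+s_iI)u_i=\beta_iv$ with $s_i\ge0$. Then*

$$\|\Pi_Hv\|^2\ge\min\Big\{\frac14,\ \sum_i\frac{\beta_i^2}{(3+2s_i)^2}\Big\}.$$

**Proof** Assume $\|\Pi_Hv\|^2\le1/4$. Let $f_j$ be an orthonormal eigenbasis of the positive eigenspace, with eigenvalues $\lambda_j$. Put $\mu_j=\langle f_j,v\rangle^2$ and $g(s)=\sum_j\mu_j/(\lambda_j+s)$. By the Cauchy-Schwarz inequality,

$$\frac9{16}\le\Big(\sum_j\mu_j\Big)^2\le g(s)\sum_j\mu_j(\lambda_j+s)\le g(s)(\sqrt2+s),$$

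so $g(s)\ge1/(3+2s)$ for $s\ge0$. The assumption on $u_i$ gives $\langle f_j,u_i\rangle=\beta_i\langle f_j,v\rangle/(\lambda_j+s_i)$. Hence $\langle u_i,v-\Pi_Hv\rangle=\beta_ig(s_i)$. Since $u_i\perp v$, we get $\langle u_i,\Pi_Hv\rangle=-\beta_ig(s_i)$. Bessel's inequality completes the proof. ■

### 2.2 The Boosting Protocol

A *booster* is given a $d\times d$ density matrix $W_1$ and an edge $\gamma\in(0,1)$. In round $t$ it submits any density matrix $Q_t$. A *$\gamma$-oracle* answers with a symmetric matrix $C_t$ such that

$$\|C_t\|\le1\quad\text{and}\quad\operatorname{tr}(Q_tC_t)\ge\gamma.$$

Thus the constraint $\operatorname{tr}(WC_t)\le0$ is violated at $Q_t$ by at least $\gamma$. This is the selection rule in Corollary 4.2 of Tsuda et al. (2005). After $T$ rounds the booster outputs a *weighted vote* $H=\sum_t\alpha_tC_t$ with $\alpha\in\mathbb R^T$. Its *training error* is

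$$\operatorname{err}(H)=\operatorname{tr}(W_1\Pi_H)\le\operatorname{tr}(W_1\exp(-H)).\tag{2.1}$$

A *maximizing $\gamma$-oracle* holds a finite list of symmetric matrices of norm at most one, such that every density matrix violates one of them by at least $\gamma$. It returns the first member of the list that maximizes $\operatorname{tr}(Q_tC)$. The booster sees only the answers.

The next lemma is the argument of Tsuda et al. (2005) for (1.1), with a fixed step size.

**Lemma 2.2** *Let $\eta>0$ and let $Q_t$ be proportional to $\exp(-\eta\sum_{\tau<t}C_\tau)$. Against any $\gamma$-oracle,*

$$\operatorname{tr}\exp\Big(-\eta\sum_{t=1}^TC_t\Big)\le d\,(\cosh\eta-\gamma\sinh\eta)^T.$$

**Proof** By convexity, $\exp(-\eta C_t)\preceq(\cosh\eta)I-(\sinh\eta)C_t$. So for any query and its answer,

$$\operatorname{tr}(Q_t\exp(-\eta C_t))\le\cosh\eta-\gamma\sinh\eta.\tag{2.2}$$

The Golden-Thompson inequality states that $\operatorname{tr}\exp(A+B)\le\operatorname{tr}(\exp A\exp B)$ for symmetric $A,B$ (Golden, 1965). It shows that round $t$ multiplies the trace by at most the left hand side of (2.2). ■

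For $\tanh\eta=\gamma$, the factor is $\sqrt{1-\gamma^2}$. So the error falls exponentially when $W_1=I/d$. Moreover, the vote is positive definite once $T>2\log d/\gamma^2$, and its error is then zero for every $W_1$. For fixed $\gamma$, any positive lower bound therefore requires a dimension exponential in $T$.

### 2.3 Relation to AdaBoost

If $W_1$ is diagonal and $C_t=\operatorname{diag}(y_ih_t(x_i))$, then $\operatorname{err}(H)$ is the usual weighted training error. For quantum examples with class states $\rho_+$ and $\rho_-$, take $W_1=p\rho_+\oplus(1-p)\rho_-$ and $C_t=h_t\oplus(-h_t)$, where $h_t$ is an observable. Then $\operatorname{err}(H)$ is the probability that measuring $\sum_t\alpha_th_t$ fails to produce the correct sign.

A small example shows that (1.1) does not control the error. Let $\gamma<r<1$ and

$$W_1\propto\begin{pmatrix}1&0\\0&e^{-K}\end{pmatrix},\qquad C=\begin{pmatrix}r&\sqrt{1-r^2}\\\sqrt{1-r^2}&-r\end{pmatrix}.$$

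As $K\to\infty$, the normalization of $\exp(\log W_1-aC)$ tends to $\operatorname{diag}(1,0)$, uniformly for bounded $a$. For fixed $T$ and large $K$, the oracle may therefore answer all $T$ queries of DefiniteBoost with $C$, and the error stays near $(1-r)/2$. A different booster solves this example easily. The next section defeats all boosters.

## 3. Lower Bounds

We first construct a fixed sequence of matrices that has no good vote. We then show that an oracle can produce this sequence against any queries.

### 3.1 Motivation of the Construction

An oracle may act as $-I$ on a subspace to which the query gives little weight. Later it can take a direction from this subspace and couple it to a vector $v$ that has large weight under $W_1$. The booster now sees the direction, so the oracle makes it positive from then on. In the final vote, however, the direction is still negative if most of the voting weight lies on earlier rounds.

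A coupling that lasts for one round is diluted by averaging, and this gives only a bound of order $1/T$. A stronger bound needs a coupling that lasts through an interval carrying a constant share of the vote. The oracle does not know the length of that interval. It therefore serves all $L\approx\log_2T$ dyadic scales at once, each with strength $1/\sqrt L$. This encoding of time is familiar from continual counting (Dwork et al., 2010).

### 3.2 A Sequence without a Good Vote

Let $L\ge1$, $n=2^L$ and $0<\kappa\le1$. For a proper dyadic interval $J\subset\{1,\dots,n\}$, let $b(J)$ be the first element of the right half of the parent of $J$. Each $t$ lies in exactly $L$ proper intervals, and equals $b(J)$ for at most two of them.

Consider a space with orthonormal basis

$$v,\ x_J,\ y_J,\ z_t,\qquad\bar v,\ \bar x_J,\ \bar z_t\qquad(J\text{ proper},\ 1\le t\le n).$$

The barred vectors are needed only to handle negative voting weights. Let $N_t$ be the projector onto the span of $\{y_J:b(J)>t\}$ and $\{z_\tau:\tau\ge t\}$. Define

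$$p_t=z_t+\frac1{\sqrt L}\sum_{J\ni t}x_J,\qquad\bar p_t=\bar z_t+\frac1{\sqrt L}\sum_{J\ni t}\bar x_J,$$

$$K_t=v\circ p_t+\bar v\circ\bar p_t+\sum_{J:\,b(J)\le t}x_J\circ y_J,\qquad M_t=I-2N_t+\kappa K_t.\tag{3.1}$$

The first two terms of $K_t$ act on orthogonal subspaces and have norm $\sqrt2$. The last sum has norm at most one. Hence $\|K_t\|\le3$.

**Lemma 3.1** *For every $\alpha\in\mathbb R^n$, the matrix $H=\sum_t\alpha_tM_t$ satisfies*

$$\|\Pi_Hv\|^2+\|\Pi_H\bar v\|^2\ge\frac{\kappa^4}{360^2L}.$$

Appendix A contains the proof. A bisection finds either a single heavy round, or a heavy interval $J$ whose direction $y_J$ is both negative and strongly coupled to $x_J$. Lemma 2.1 applies in either case.

### 3.3 The Oracle

**Theorem 3.2** *There is an absolute constant $c>0$ with the following property. Let $\gamma\in(0,1)$, $T\ge2$ and $d\ge(18/(1-\gamma))^{2T}$. Then there are a positive definite density matrix $W_1$ and a $\gamma$-oracle such that, for every sequence of $T$ queries and every $\alpha\in\mathbb R^T$,*

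$$\operatorname{err}\Big(\sum_{t=1}^T\alpha_tC_t\Big)\ge\frac{c\,(1-\gamma)^4}{\log T}.$$

**Proof** Let $L=\lceil\log_2T\rceil$ and $n=2^L$, so that $n+2\le2T$. We describe $n$ rounds. Rounds after the $T$-th receive arbitrary queries and weight zero. Put $m=\lceil8/(1-\gamma)\rceil\le9/(1-\gamma)$ and $\kappa=1/m$.

Fix the $5n-2$ orthonormal vectors $v,\bar v,x_J,\bar x_J,\bar z_t$ in $\mathbb R^d$, and let $Z_0$ be their orthogonal complement. Since $d\ge(2m)^{n+2}$, we have $\dim Z_0\ge(2m)^{n+1}$. The initial matrix is

$$W_1=\tfrac13\big(vv^\top+\bar v\bar v^\top+I/d\big).\tag{3.2}$$

In round $t$, the oracle takes $m$ mutually orthogonal subspaces of $Z_{t-1}$, each of dimension $\lfloor\dim Z_{t-1}/m\rfloor$. One of them, called $Y_t$, satisfies $\operatorname{tr}(Q_tP_{Y_t})\le\kappa$. The oracle chooses $z_t$ and the vectors $y_J$ with $b(J)=t$ as orthonormal vectors in $Y_t$. It lets $Z_t$ be their orthogonal complement in $Y_t$. At most three vectors are used, so by induction $\dim Z_t\ge(2m)^{n+1-t}$, and these choices are always possible.

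All vectors that occur in $K_t$ have now been chosen. Let $\hat N_t=P_{Z_t}+z_tz_t^\top\preceq P_{Y_t}$. The answer is

$$C_t=\frac{I-2\hat N_t+\kappa K_t}{1+3\kappa}.$$

It is legal, because $\|C_t\|\le1$ and

$$\operatorname{tr}(Q_tC_t)\ge\frac{1-5\kappa}{1+3\kappa}\ge1-8\kappa\ge\gamma.$$

After round $n$, all basis vectors of Section 3.2 have been chosen. The projector $\hat N_t$ fixes $z_t$ and the vectors chosen after round $t$, and it annihilates the other basis vectors. So their span is invariant under every $C_t$, and on this span $C_t=M_t/(1+3\kappa)$. By Lemma 3.1 and (3.2), every vote has error at least $\kappa^4/(3\cdot360^2L)$. Finally, $\kappa\ge(1-\gamma)/9$ and $L\le3\log T$. ■

The theorem holds for every sequence of queries, so it covers randomized boosters. By (2.1), it also shows that no booster can guarantee (1.1) with $\operatorname{tr}(W_1\exp(-H))$ on the left hand side. Taking the largest $T$ allowed in dimension $d$, and recalling Lemma 2.2, we obtain the following.

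**Corollary 3.3** *For each fixed $\gamma\in(0,1)$ there is a $c_\gamma>0$ such that, for large $d$, a weighted vote of error at most $c_\gamma/\log\log d$ requires $\Theta(\log d)$ rounds in the worst case over $W_1$ and $\gamma$-oracles. This is the same order as for error zero.*

In the diagonal case, AdaBoost reaches this error in $O(\log\log\log d)$ rounds.

### 3.4 Most Violated Constraints

Tsuda et al. (2005) suggest selecting the most violated constraint. This rule does not restore the exponential rate.

**Theorem 3.4** *There is an absolute constant $c>0$ with the following property. Let $\gamma\in(0,1)$, $T\ge2$ and $d\ge(18T/(1-\gamma))^{2T}$. Then there is a positive definite density matrix $W_1$ such that, for every deterministic booster, some maximizing $\gamma$-oracle forces the weighted vote after $T$ rounds to have error at least $c(1-\gamma)^2/T$.*

The proof, in Appendix B, uses only the couplings that last for one round.

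## 4. Dimension-Free Upper Bounds

We now show that Theorem 3.2 is nearly tight, and that maximizing oracles are exponentially more useful than general ones.

### 4.1 Preliminaries

In this section, vectors are elements of $\mathcal H=\mathbb R^{d\times d}$ with the inner product $\langle x,y\rangle=\operatorname{tr}(x^\top y)$. A symmetric matrix acts on $\mathcal H$ by left multiplication, as a self-adjoint operator of the same norm. For the unit vector $v=W_1^{1/2}$ we have $\operatorname{err}(H)=\|\Pi_Hv\|^2$. Put $\theta=\gamma/2$.

**Lemma 4.1** *Let $S\subseteq\mathcal H$ be a subspace of dimension $D$, and let $k\ge8\log D/\gamma^2$ be a positive integer. A booster can make $k$ queries to a $\gamma$-oracle so that the average $A$ of the answers satisfies $\langle x,Ax\rangle\ge\theta\|x\|^2$ for all $x\in S$.*

**Proof** Let $f_1,\dots,f_D$ be an orthonormal basis of $S$. For a $D\times D$ density matrix $\tilde Q$, the matrix $Q=\sum_{i,j}\tilde Q_{ij}f_if_j^\top$ is a $d\times d$ density matrix. Moreover, $\operatorname{tr}(QC)=\operatorname{tr}(\tilde Q\tilde C)$, where $\tilde C_{ij}=\langle f_i,Cf_j\rangle$ and $\|\tilde C\|\le\|C\|$. So we can simulate a $\gamma$-oracle in dimension $D$.

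Apply Lemma 2.2 with $\eta=\gamma/2$. Hoeffding's lemma for a $\pm1$ variable with mean $\gamma$ gives $\cosh\eta-\gamma\sinh\eta\le\exp(\eta^2/2-\gamma\eta)$. Hence

$$\lambda_{\min}(\tilde A)\ge\gamma-\frac\eta2-\frac{\log D}{\eta k}\ge\frac\gamma2.\qquad■$$

### 4.2 Voting over a Window

The algorithm works in epochs. In each epoch it obtains a matrix that is positive on the directions collected so far. In the end it discards all epochs outside one window.

**Algorithm 1** Boosting with a dyadic window, for a parameter $L\ge1$.

1. Set $S_1=\operatorname{span}(v)$.
2. For $i=1,\dots,2^L$, obtain $A_i$ by applying Lemma 4.1 to $S_i$ with $\lceil6i/\gamma^2\rceil$ queries, and set $S_{i+1}=S_i+A_iS_i$.
3. For each dyadic interval $J\subseteq\{1,\dots,2^L\}$, form $H_J=\frac1{|J|}\sum_{i\in J}A_i$.
4. Output the $H_J$ with the smallest error.

Since $\dim S_i\le2^{i-1}$ and $8\log2<6$, the epochs are long enough. The total number of rounds is at most $7\cdot4^L/\gamma^2$.

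### 4.3 Convergence Speed

If $v$ is nearly in the range of $H+sI$, then it is nearly orthogonal to the eigenvectors of $H$ with eigenvalue $-s$. We therefore look for a window in which $(H_J+sI)x=v$ can be solved approximately for $s\in[0,1]$. We combine Galerkin projection (e.g., Saad, 2003) with an energy increment argument of the kind used for regularity lemmas (e.g., Tao, 2007).

Write $S_J=S_{\min J}$, and let $B_J$ be the restriction of $P_{S_J}H_J$ to $S_J$. The subspaces $S_i$ increase, so the eigenvalues of $B_J$ lie in $[\theta,1]$. For $s\in[0,1]$, define an approximate solution and its residual by

$$x_J(s)=(B_J+sI)^{-1}v,\qquad e_J(s)=(H_J+sI)x_J(s)-v=(I-P_{S_J})H_Jx_J(s).\tag{4.1}$$

**Lemma 4.2** *Draw a level uniformly from $\{0,\dots,L\}$, and then draw $J$ uniformly from that level. For every $s\in[0,1]$,*

$$\mathbb E\|e_J(s)\|^2\le\frac{52}{(L+1)(\theta+s)^2}.$$

**Proof** We drop $s$ from the notation. The vector $x_J$ maximizes

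$$\ell_J(x)=2\langle v,x\rangle-\langle x,(H_J+sI)x\rangle$$

over $S_J$. The maximum $\psi_J=\langle v,x_J\rangle$ lies in $[0,1/(\theta+s)]$. For $x\in S_J$ we have $\psi_J-\ell_J(x)\ge(\theta+s)\|x-x_J\|^2$.

Let $J_0$ and $J_1$ be the left and right halves of $J$. Then $\ell_J=(\ell_{J_0}+\ell_{J_1})/2$, and $x_J$ belongs to both $S_{J_0}$ and $S_{J_1}$. Therefore

$$\Delta_J:=\frac{\psi_{J_0}+\psi_{J_1}}2-\psi_J\ge\frac{\theta+s}2\sum_{i=0,1}\|x_J-x_{J_i}\|^2.\tag{4.2}$$

The residuals are related by

$$e_J=\frac{e_{J_0}+e_{J_1}}2+\frac12\sum_{i=0,1}(H_{J_i}+sI)(x_J-x_{J_i}).$$

By (4.2) and $\|H_{J_i}+sI\|\le2$, the second term has squared norm at most $4\Delta_J/(\theta+s)$.

The two residuals in the first term are orthogonal. Indeed, $A_iS_{J_0}\subseteq S_{i+1}\subseteq S_{J_1}$ for all $i\in J_0$, so $e_{J_0}\in S_{J_1}$, whereas $e_{J_1}\perp S_{J_1}$ by (4.1). Using $\|a+b\|^2\le\frac32\|a\|^2+3\|b\|^2$, we obtain

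$$\|e_J\|^2\le\frac34\cdot\frac{\|e_{J_0}\|^2+\|e_{J_1}\|^2}2+\frac{12\Delta_J}{\theta+s}.$$

Let $\rho_j$ be the average of $\|e_J\|^2$ over level $j$. The level averages of $\Delta_J$ telescope, with sum at most $1/(\theta+s)$. Also $\rho_L\le(\theta+s)^{-2}$ by (4.1). Summing over the levels gives

$$\sum_{j=0}^L\rho_j\le\frac34\sum_{j=0}^L\rho_j+\frac{13}{(\theta+s)^2},$$

which is the claim. ■

Different eigenvectors need different values of $s$. In Appendix C we treat them together by expanding $e_J(s)$ in Chebyshev polynomials. This costs a factor of order $\log L$ and yields the following bound.

**Theorem 4.3** *For every $d$, every $W_1$ and every $\gamma$-oracle, Algorithm 1 uses at most $7\cdot4^L/\gamma^2$ rounds and outputs a vote with non-negative weights and*

$$\operatorname{err}(H)\le\frac{1700\log(L+2)}{\gamma^2(L+1)}.$$

For fixed $\gamma$, the error after $T$ rounds is thus $O(\log\log T/\log T)$. Together with Theorem 3.2, this gives:

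**Corollary 4.4** *Let $T^*(\varepsilon,\gamma)$ be the least number of rounds in which a booster can guarantee a weighted vote of error at most $\varepsilon$, for all dimensions, initial matrices and $\gamma$-oracles. For fixed $\gamma\in(0,1)$ and $\varepsilon\to0$,*

$$\exp\big(\Omega(1/\varepsilon)\big)\le T^*(\varepsilon,\gamma)\le\exp\big(O(\log(1/\varepsilon)/\varepsilon)\big).$$

### 4.4 Most Violated Constraints

A maximizing oracle lets the booster evaluate a fixed objective function. A descent method can then replace the search over scales.

**Theorem 4.5** *Let $\gamma,\varepsilon\in(0,1)$. For every $d$ and $W_1$, a deterministic booster finds a vote with non-negative weights and error at most $\varepsilon$ in $O(\gamma^{-7}\varepsilon^{-4})$ rounds against any maximizing $\gamma$-oracle.*

The proof is in Appendix D. The descent step follows the approach of Goldstein (1977) and Zhang et al. (2020) to finding stationary points of non-smooth functions.

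## 5. Products Instead of Sums

The lower bounds concern linear combinations. We now observe that the same oracles permit fast boosting with a different rule.

Let $\tanh\eta=\gamma$ and $F_t=\exp(-\eta C_t/2)$. Start with $Q_1=W_1$ and let $Q_{t+1}$ be proportional to $F_tQ_tF_t$. This is the update of a state after a measurement, which Aaronson (2005) used for learning by postselection. The output is

$$\tilde H=-\log E,\qquad\text{where }E=F_1F_2\cdots F_TF_T\cdots F_2F_1.$$

The matrix $E$ is symmetric positive definite. If the $C_t$ commute, then $\tilde H=\eta\sum_tC_t$. Negating all $C_t$ inverts $E$ and so negates $\tilde H$. Hence the inputs $h_t\oplus(-h_t)$ of Section 2.3 produce an output of the form $\tilde h\oplus(-\tilde h)$, which is a classifier that does not look at the label.

**Proposition 5.1** *For every $W_1$ and every $\gamma$-oracle, $\operatorname{err}(\tilde H)\le(1-\gamma^2)^{T/2}$.*

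**Proof** Unrolling the updates gives $\operatorname{tr}(W_1E)=\prod_t\operatorname{tr}(Q_tF_t^2)$. By (2.2), each factor is at most $\sqrt{1-\gamma^2}$. Now apply (2.1) to $\tilde H$. ■

Unlike a vote with non-negative weights, $\tilde H$ does not come with Lagrange multipliers for the constraints. It is a substitute for the classifier of AdaBoost, but not for the dual solution that DefiniteBoost computes.

## 6. Summary and Discussion

We determined how far the bound (1.1) can be strengthened towards a training error theorem. For a fixed edge and a general initial matrix, the best dimension-free error of a weighted vote is $1/\log T$, up to a factor $\log\log T$. For deterministic boosters with a maximizing oracle, it decays polynomially in $T$. The symmetric product achieves exponential decay. In the diagonal case all three rates are exponential.

Three gaps remain: the factor $\log\log T$, the exponent for maximizing oracles, and the dependence on a small edge. In particular, our lower bounds do not grow as $\gamma\to0$, while Theorem 4.3 contains a factor $\gamma^{-2}$. We counted only oracle calls, and made no attempt to optimize constants or running times.

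## Appendix A. Proof of Lemma 3.1

Put $\sigma=\sum_t\alpha_t$, $w=\kappa\sum_t\alpha_tp_t$ and $\bar w=\kappa\sum_t\alpha_t\bar p_t$. Note that $\|\bar w\|=\|w\|$.

*Normalization.* The span of the barred vectors is invariant, and on it $H=\sigma I+\bar v\circ\bar w$. So at least half of the squared norm of $\bar v$ lies in the eigenspace with eigenvalue $\sigma-\|w\|$. If $\sigma\le\|w\|$, then $\|\Pi_H\bar v\|^2\ge1/2$ and we are done. Otherwise $\sigma>0$, and we rescale $\alpha$ so that $\sigma=1$ and $\|w\|<1$. Then $Hv=v+w$ and $\|Hv\|^2\le2$, as Lemma 2.1 requires.

*The action of $H$.* Let $R(t)=\sum_{\tau\ge t}\alpha_\tau$, so that $R(1)=1$ and $R(n+1)=0$. From (3.1),

$$Hz_t=(2R(t+1)-1)z_t+\kappa\alpha_tv.\tag{A.1}$$

With $r=R(b(J))$ and $\alpha(J)=\sum_{t\in J}\alpha_t$, we also have

$$Hx_J=x_J+\kappa r\,y_J+\frac{\kappa\,\alpha(J)}{\sqrt L}v,\qquad Hy_J=\kappa r\,x_J+(2r-1)y_J.\tag{A.2}$$

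*Bisection.* Call a dyadic interval $\{i,\dots,j\}$ *crossing* if $R(i)\ge1/2$ and $R(j+1)\le1/4$. The whole interval is crossing. Choose a crossing interval of minimal length.

Suppose first that it is a single point $\{t\}$. Then $s=1-2R(t+1)\ge1/2$, and $\alpha_t\ge1/2-R(t+1)=s/2$. By (A.1), Lemma 2.1 applies with $u=z_t$ and $\beta=\kappa\alpha_t$. Since

$$\frac{\beta}{3+2s}\ge\frac{\kappa s}{6+4s}\ge\frac\kappa{16},$$

we get $\|\Pi_Hv\|^2\ge\kappa^2/256$, which suffices.

Otherwise the interval has two halves. Let $b$ be the first element of the right half. Neither half is crossing, so $r=R(b)$ lies in $(1/4,1/2)$. The weights of the two halves add up to at least $1/4$. So one half $J$ has $\alpha(J)\ge1/8$, and $b(J)=b$.

Consider the matrix

$$\begin{pmatrix}1&\kappa r\\\kappa r&2r-1\end{pmatrix}.$$

Its smaller eigenvalue $-s$ is at most $2r-1<0$, and is at least $-1$ by Gershgorin's theorem. A corresponding unit eigenvector $(\xi,\zeta)$ satisfies $(1+s)\xi=-\kappa r\zeta$. Thus $|\xi|\ge\kappa|\zeta|/8$, and so $|\xi|\ge\kappa/9$.

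Put $u=\xi x_J+\zeta y_J$. By (A.2), $(H+sI)u=\beta v$ with

$$|\beta|=\frac{\kappa\,\alpha(J)|\xi|}{\sqrt L}\ge\frac{\kappa^2}{72\sqrt L}.$$

Since $3+2s\le5$, Lemma 2.1 gives $\|\Pi_Hv\|^2\ge\kappa^4/(360^2L)$. ■

## Appendix B. Proof of Theorem 3.4

Let $m=\lceil8/(1-\gamma)\rceil$, $\kappa=1/m$ and $\omega=1-2\kappa/T$. Fix orthonormal vectors $v,\bar v$ and a subspace $\bar Z$ of dimension $2T$ orthogonal to them. Let $Z_0$ be the orthogonal complement of all these, so that $\dim Z_0\ge(2mT)^{T+1}$. Define $W_1$ by (3.2).

*The list.* We build the list $C_1,\dots,C_{T+1}$ while running the booster. Given $Q_t$, choose as before a subspace $Y_t\subseteq Z_{t-1}$ of dimension $\lfloor\dim Z_{t-1}/(mT)\rfloor$ with $\operatorname{tr}(Q_tP_{Y_t})\le\kappa/T$. Choose a unit vector $z_t\in Y_t$ orthogonal to $Q_1v,\dots,Q_tv$, and let $Z_t$ be its orthogonal complement in $Y_t$. Choose a unit vector $\bar z_t\in\bar Z$ orthogonal to $\bar z_1,\dots,\bar z_{t-1}$ and to $Q_1\bar v,\dots,Q_t\bar v$. By induction $\dim Z_t\ge(2mT)^{T+1-t}$, and there is room for all choices. Set

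$$M_t=I-2P_{Y_t}+\kappa(v\circ z_t+\bar v\circ\bar z_t),\qquad C_t=\frac{\omega^{t-1}}{1+\kappa}M_t.$$

Then $\|C_t\|\le1$. Answer with the first most violated member of $C_1,\dots,C_t$. After round $T$, append $C_{T+1}=\gamma I$, which every density matrix violates by $\gamma$.

For $t\le\tau\le T$, the coupling terms of $M_\tau$ have zero trace against $Q_t$, and $Y_\tau\subseteq Y_t$. Hence $\omega\le\operatorname{tr}(Q_tM_\tau)\le1$. For $t<\tau\le T$ it follows that

$$\operatorname{tr}(Q_tC_t)\ge\frac{\omega^t}{1+\kappa}\ge\operatorname{tr}(Q_tC_\tau).$$

Also $\omega^t/(1+\kappa)\ge(1-2\kappa)/(1+\kappa)\ge\gamma$. So the maximizing oracle of the final list gives exactly the answers that we gave. As the booster is deterministic, it makes the same run against this oracle.

*The error.* The output has the form $H=\sum_{t\le T}\alpha_tM_t$. The normalization step of Appendix A applies with $p_t=z_t$ and $\bar p_t=\bar z_t$. So we may assume that $\sum_t\alpha_t=1$ and $\|Hv\|^2\le2$, and then (A.1) holds.

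Let $t_0$ be the last index with $R(t_0)\ge1/2$. For $t_0\le t\le T$, the number $s_t=1-2R(t+1)$ is positive. Let $s^*=s_{t_1}$ be the largest of these numbers. Then $s^*\ge s_T=1$ and

$$\sum_{t=t_0}^{t_1}\alpha_t=R(t_0)-R(t_1+1)\ge\frac{s^*}2.$$

By the Cauchy-Schwarz inequality,

$$\sum_{t=t_0}^{t_1}\frac{\kappa^2\alpha_t^2}{(3+2s_t)^2}\ge\frac{\kappa^2}T\Big(\frac{s^*}{6+4s^*}\Big)^2\ge\frac{\kappa^2}{100T}.$$

Lemma 2.1, applied to $z_{t_0},\dots,z_{t_1}$, gives $\operatorname{err}(H)\ge\kappa^2/(300T)$. ■

## Appendix C. Proof of Theorem 4.3

Substitute $s=(1-\cos\varphi)/2$ with $\varphi\in[0,\pi]$. For $b>0$, the series of the Poisson kernel gives

$$\frac1{b+s}=\frac1{\sqrt{b(b+1)}}\Big(1+2\sum_{k\ge1}q_b^k\cos k\varphi\Big),\qquad q_b=\frac1{1+2b+2\sqrt{b(b+1)}}.\tag{C.1}$$

In particular, the mean of $(\theta+s)^{-1}$ over $\varphi$ is at most $\theta^{-1/2}$. So the mean of $(\theta+s)^{-2}$ is at most $\theta^{-3/2}$. By Lemma 4.2, some dyadic interval $J$ satisfies

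$$V:=\frac1\pi\int_0^\pi\|e_J(s)\|^2\,d\varphi\le\frac{52}{(L+1)\theta^{3/2}}.$$

Apply (C.1) to the eigenvalues of $B_J$ and insert the result into (4.1). With $q=1/(1+2\sqrt\theta)$, we obtain vectors $a_k\in\mathcal H$ such that

$$e_J(s)=\sum_{k\ge0}a_k\cos k\varphi,\qquad\|a_k\|\le2\theta^{-1/2}q^k.$$

By Parseval's identity, $\sum_k\|a_k\|^2\le2V$.

Let $u_i$ be an orthonormal eigenbasis of the non-positive eigenspace of $H_J$ in $\mathcal H$. Write the eigenvalues as $-s_i$ with $s_i\in[0,1]$, and let $\varphi_i$ be the corresponding angles. By (4.1),

$$-\langle u_i,v\rangle=\langle u_i,e_J(s_i)\rangle=\sum_k\langle u_i,a_k\rangle\cos k\varphi_i.$$

Take the Euclidean norm over $i$, and use the triangle inequality and Bessel's inequality. For any integer $k_0\ge1$,

$$\sqrt{\operatorname{err}(H_J)}\le\sum_{k\ge0}\|a_k\|\le\sqrt{2k_0V}+\frac{3q^{k_0}}\theta.$$

Here we applied the Cauchy-Schwarz inequality to the terms with $k<k_0$ and summed a geometric series for the rest.

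Choose $k_0=\lceil\theta^{-1/2}\log(L+2)\rceil\le2\theta^{-1/2}\log(L+2)$. Since $q\le e^{-\sqrt\theta}$, we have $q^{k_0}\le1/(L+2)$. Therefore

$$\operatorname{err}(H_J)\le4k_0V+\frac{18}{\theta^2(L+2)^2}\le\frac{422\log(L+2)}{\theta^2(L+1)}.$$

Substituting $\theta=\gamma/2$ proves the theorem. ■

## Appendix D. Proof of Theorem 4.5

We work in the Hilbert space of square integrable functions $x:[0,1]\to\mathcal H$. We regard $v$ as a constant function, and write $(C+s)x$ for the function $s\mapsto(C+sI)x(s)$. For $C$ in the list of the oracle, put

$$f_C(x)=\langle x,(C+s)x\rangle-2\langle v,x\rangle,\qquad f(x)=\max_Cf_C(x).$$

For $x\ne0$, the density matrix $Q=\int_0^1x(s)x(s)^\top ds/\|x\|^2$ satisfies $\langle x,Cx\rangle=\|x\|^2\operatorname{tr}(QC)$. So one query returns a $C$ with $f_C(x)=f(x)$. For $x=0$, any query does so. Moreover,

$$f(x)\ge\gamma\|x\|^2-2\|x\|\ge-1/\gamma.$$

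*The algorithm.* Let $\delta=\gamma\varepsilon/16$, $\Lambda=5/\gamma$ and $k=\lceil4\Lambda^2/\delta^2\rceil$. The booster keeps a center $x$, initially zero, and a collection of answers, initially empty. Write $e_C=(C+s)x-v$, and let $G$ be the sum of the $e_C$ over the collection, counted with multiplicity.

In each round it queries at $x+h$, where $h=-\delta G/\|G\|$, or $h=0$ if $G=0$. If $f(x+h)\le f(x)-\delta^2$, it moves the center to $x+h$ and empties the collection. Otherwise it adds the answer to the collection. When the collection has $k$ members, it outputs their average $H$.

The center moves at most $1/(\gamma\delta^2)$ times, and at most $k$ rounds are spent at each center. So there are $O(\gamma^{-3}\delta^{-4})=O(\gamma^{-7}\varepsilon^{-4})$ rounds.

*The residual.* Every center has $f(x)\le0$. Thus $\|x\|\le2/\gamma$ and $\|e_C\|\le\Lambda$. When an answer $C$ is added,

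$$f(x)-\delta^2<f_C(x+h)\le f(x)+2\langle e_C,h\rangle+2\delta^2.$$

Hence $\langle e_C,G\rangle\le\frac32\delta\|G\|$, and

$$\|G+e_C\|^2\le\big(\|G\|+\tfrac32\delta\big)^2+\Lambda^2.$$

By induction, $\|G\|\le\frac32\delta j+\Lambda\sqrt j$ after $j$ additions. So the final residual $e=(H+s)x-v=G/k$ has norm at most $2\delta$.

*The error.* Let $u\in\mathcal H$ be a unit eigenvector of $H$ with eigenvalue $-s_u\in[-1,0]$. Then

$$\langle u,v\rangle=(s-s_u)\langle u,x(s)\rangle-\langle u,e(s)\rangle.$$

Square this identity and integrate over a subinterval of $[0,1]$ of length $\gamma\delta$ that contains $s_u$:

$$\gamma\delta\,\langle u,v\rangle^2\le2(\gamma\delta)^2\int_0^1\langle u,x(s)\rangle^2ds+2\int_0^1\langle u,e(s)\rangle^2ds.$$

Summing over an orthonormal eigenbasis of the non-positive eigenspace gives

$$\gamma\delta\operatorname{err}(H)\le2(\gamma\delta)^2\|x\|^2+2\|e\|^2\le16\delta^2.$$

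Thus $\operatorname{err}(H)\le16\delta/\gamma=\varepsilon$. ■
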